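# Finishing Fresh – Generalization with Adaptive Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Growing the training sample during optimization is a known way to save computation. We ask whether it also changes what is learned. For convex Lipschitz losses in high dimension, every full-batch method on a fixed $n$-sample needs $\Omega(n^2)$ steps to reach the statistical accuracy $O(1/\sqrt n)$. We show that plain gradient descent overcomes this barrier when the same data are released gradually. With a constant step size, linear sample growth takes $\Theta(n^{4/3})$ steps. The best of all schedules, which saves some data for the very end, takes $\Theta(n\log^2 n)$. With decreasing step sizes, $2n$ steps suffice.

## 1. Introduction

Daneshmand, Lucchi & Hofmann (2016) proposed to run an iterative optimizer on the first $M(t)$ training examples at step $t$, for an increasing *schedule* $M$. In their analysis, small samples speed up optimization, and each enlargement incurs a switching cost. The schedule that best balances the two effects is linear. Generalization is supplied separately, by uniform convergence.

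When uniform convergence fails, generalization depends on the path that the optimizer takes, and a schedule alters that path. Can it prevent overfitting? If so, is linear growth still the right choice? We study these questions for full-batch gradient descent, which is the standard example of a method that overfits on convex problems. A positive answer is far from evident: a new example enters the gradient with weight only $1/M(t)$, and a single step is enough to memorize it.

### 1.1 Stochastic Convex Optimization

Let $\mathcal W\subset\mathbb R^d$ be a closed convex subset of the unit ball that contains $0$. Examples $x_1,\dots,x_n$ are i.i.d., and each loss $f_x:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. We write $f_i=f_{x_i}$ and
$$
\mathcal R(w)=\mathbf E f_x(w),\qquad \mathcal R_m(w)=\frac1m\sum_{i\le m}f_i(w),\qquad e(w)=\mathcal R(w)-\mathcal R(w^*),
$$
where $w^*$ minimizes $\mathcal R$ over $\mathcal W$. The best expected excess risk that can be guaranteed in every dimension is of order $1/\sqrt n$.

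### 1.2 Generalization Bounds

On this class, the uniform deviation $\mathcal H(n)=\mathbf E\sup_w|\mathcal R(w)-\mathcal R_n(w)|$ can be of constant order (Shalev-Shwartz et al., 2010). Bounds that charge $\frac{n-m}{n}\mathcal H(m)$ for a switch from $m$ to $n$ examples then give no learning guarantee.

Algorithmic stability does give one. After $T$ steps of size $\eta$ on a fixed sample, averaged gradient descent has expected excess risk
$$
O\Big(\frac1{\eta T}+\frac{\eta T}{n}+\eta\sqrt T\Big) \tag{1}
$$
(Bassily et al., 2020). This reaches $O(1/\sqrt n)$ at $T=n^2$.

The term $\eta\sqrt T$ is necessary (Amir, Koren & Livni, 2021), and no other update rule does better. Any method that sees only values and subgradients of $\mathcal R_n$ needs $\Omega(\epsilon^{-4})$ queries to guarantee excess risk $\epsilon$ in every dimension (Amir, Carmon, Koren & Livni, 2021).

### 1.3 Contributions

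We determine how far a schedule can reduce the last term of (1). Linear growth turns it into $\eta T^{1/4}$, and a new schedule, which we call *Reserve*, turns it into $\eta\log^2T$. Table 1 lists the resulting step counts. Our lower bounds allow arbitrary iterate averaging, and the one in the third row covers all schedules.

**Table 1.** Full-batch steps needed for expected excess risk $C/\sqrt n$, where $C$ is a sufficiently large constant.

| Schedule | Step sizes | Steps | Reference |
|---|---|---|---|
| Fixed sample | any | $\Theta(n^2)$ | Section 1.2 |
| Linear | constant | $\Theta(n^{4/3})$ | Theorems 7 and 9 |
| Best possible | constant | $\Theta(n\log^2n)$ | Corollary 5, Theorem 10 |
| Best possible | any | $\Theta(n)$ | Corollary 6 |

## 2. Related Work

Growing samples have been studied as a computational device by Byrd et al. (2012), Friedlander & Schmidt (2012), Daneshmand et al. (2016) and Mokhtari & Ribeiro (2017). These analyses rely on smoothness and strong convexity.

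The lower bound for gradient descent on a fixed sample has been brought to lower dimension by Schliserman et al. (2024) and Livni (2024), and extended to long training times by Burla & Livni (2026). Vansover-Hager et al. (2025) show that multi-pass SGD also suffers the term $\eta\sqrt T$. Our hard instance takes its three ingredients from the two papers of Amir et al. What we add is a choice of time windows and slopes that resists the arrival of new data.

The closest upper bound technique is the iterative localization of Feldman, Koren & Talwar (2020). It compares each phase with its predecessor, uses a disjoint batch in each phase, and shrinks the step size geometrically. We borrow that comparison, as well as the geometric parameters in Corollary 6. Our samples are nested, so old examples carry almost all of the gradient, and their effect is what we must control. Shrinking final stages also appear in last-iterate optimization (Jain et al., 2019). A split into fresh and reused data appears in the analysis of with-replacement SGD by Koren et al. (2022).

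One-pass SGD remains cheaper than all methods in Table 1 when individual gradients are counted. A method that may query two nested samples at the same point can simulate it by subtraction. Our subject is the unmodified gradient iteration.

## 3. Methodology

### 3.1 Setting and Assumptions

A schedule is a non-decreasing map $M:\{1,\dots,T\}\to\{1,\dots,n\}$, and we set $M(0)=0$. Starting at $w_0=0$, we iterate
$$
w_t=\Pi_{\mathcal W}\Big(w_{t-1}-\frac{\eta}{M(t)}\sum_{i\le M(t)}\nabla f_i(w_{t-1})\Big). \tag{2}
$$
Here $\nabla f_x(w)$ is a subgradient that depends measurably on $(x,w)$ and on nothing else. The step size is constant unless we say otherwise. The output is $\hat w=\sum_tq_tw_t$ for a probability vector $q$.

All of $M$, $\eta$ and $q$ are fixed in advance. We denote by $\mathrm{Err}$ the supremum of $\mathbf E\,e(\hat w)$ over all dimensions, problems and subgradient selections. Logarithms are natural unless a base is shown.

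### 3.2 Proximal Shadows

We compare (2) with sequences of proximal steps, which we call *shadows*. They appear only in the analysis. A proximal step on a convex function $H$ maps $u$ to
$$
u^+=\arg\min_{v\in\mathcal W}\Big\{H(v)+\frac{\|v-u\|^2}{2\eta}\Big\}.
$$
Its *velocity* $p=(u-u^+)/\eta$ satisfies the optimality condition
$$
H(v)\ge H(u^+)+\langle p,v-u^+\rangle\qquad\text{for all }v\in\mathcal W. \tag{3}
$$
Consequently,
$$
2\eta\,[H(u^+)-H(v)]+\eta^2\|p\|^2\le\|u-v\|^2-\|u^+-v\|^2. \tag{4}
$$

We need two standard facts, both proved in Appendix A.1. The first is a stability bound in the sense of Bousquet & Elisseeff (2002). The second is due to Güler (1991).

**Lemma 1.** *Let $u$ result from proximal steps on $H_r=\sum_ic_{r,i}f_i$, with deterministic $c_{r,i}\ge0$, and put $a_i=\eta\sum_rc_{r,i}$. Suppose the starting point does not depend on $x_i$. Then replacing $x_i$ moves $u$ by at most $2a_i$, and $\mathbf Ef_i(u)\ge\mathbf E\mathcal R(u)-2a_i$.*

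**Lemma 2.** *Let $u$ result from $s$ proximal steps on $H$ started at $z$. Let $p$ be the last velocity and $X=\eta s$. For all $v\in\mathcal W$,*
$$
X^2\|p\|^2+2X[H(u)-H(v)]+\|u-v\|^2\le\|z-v\|^2 .
$$

### 3.3 Dynamic Sample Growth

Split the current empirical risk into an old part $H$ and a new part $N$. The next lemma compares a gradient step on both parts with a shadow step that ignores the new one.

**Lemma 3.** *Let $H,N$ be convex, $w\in\mathcal W$, and $g\in\partial(H+N)(w)$ with $\|g\|\le1$. Let $w^+=\Pi_{\mathcal W}(w-\eta g)$, and let $u^+$ be the proximal step on $H$ from $u$. Then*
$$
\|w^+-u^+\|^2\le\|w-u\|^2+\eta^2-2\eta\,[N(w)-N(u^+)].
$$

*Proof.* Expanding squares gives
$$
\|w^+-u^+\|^2\le\|w-u^+\|^2-2\eta\langle g,w-u^+\rangle+\eta^2,
$$
$$
\|w-u^+\|^2\le\|w-u\|^2+2\eta\langle p,w-u^+\rangle .
$$
The first inner product is at least $(H+N)(w)-(H+N)(u^+)$. By (3), the second is at most $H(w)-H(u^+)$. ∎

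With $N=0$, the lemma says that the iterate drifts at most $\eta\sqrt s$ from its shadow in $s$ steps. This drift is the source of the last term in (1). In general, the old data cancel, however thoroughly they have been memorized. Any loss in excess of the shadow's on the new data is paid out of a budget that grows by only $\eta^2$ per step.

## 4. Algorithms & Analysis

### 4.1 Sample Schedules

**Linear.** We set $M(t)=\lceil nt/T\rceil$. For $T=2n$ this is the schedule of Daneshmand et al. without its initial plateau.

The other two schedules work in stages $k=0,\dots,K$. Stage $k$ makes $s_k$ steps of size $\eta_k$ on the first $m_k$ examples.

**Reserve.** Let $T\ge20$ and $K=\lfloor\log_4(T/5)\rfloor\le n/4$. All step sizes equal $\eta$. For $1\le k\le K$, set
$$
s_k=4^{K-k},\qquad m_k-m_{k-1}=\Big\lceil\frac n8\max\{2^{-k},1/K\}\Big\rceil .
$$
The values of $s_0$ and $m_0$ are determined by $\sum_ks_k=T$ and $m_K=n$. Data thus arrive at an increasing rate, and the last step alone receives at least $n/(8K)$ new examples.

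**Halving.** For $n=2^{K+1}$, set
$$
s_k=2^{-k}n,\qquad m_k=(1-2^{-k-1})n,\qquad \eta_k=4^{-k}/\sqrt n .
$$

### 4.2 Upper Bound Recurrence

The following picture motivates our recurrence but is not used in the proofs. Take smooth losses and continuous time, let the sample grow at relative rate $r$, and replace the arriving losses by their mean. Differentiating $\dot u=-\nabla\mathcal R_M(u)$ gives
$$
\ddot u+(rI+\nabla^2\mathcal R_M)\,\dot u+r\nabla\mathcal R(u)=0 .
$$
This is a ball of mass $1/r$ rolling on the *expected* risk, in which the old data act only as friction. We therefore track its energy.

For a staged schedule with $m_0<\dots<m_K$, put $X_k=\eta_ks_k$. The fresh fractions are $\phi_0=1$ and $\phi_k=1-m_{k-1}/m_k$.

**Theorem 4.** *If $X_k/\phi_k$ is non-increasing in $k$, then the last iterate satisfies*
$$
\mathbf E\,e(w_T)\le\frac1{2X_0}+2\sum_{k=0}^K\frac{X_k}{m_k}+\sum_{k=1}^K\frac{\eta_{k-1}X_{k-1}}{2\phi_kX_k}+\eta_K\sqrt{s_K}.
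$$

*Proof.* Let $z_k$ be the iterate at the end of stage $k$, with $z_{-1}=0$. Let $u_k$ result from $s_k$ proximal steps of size $\eta_k$ on $\mathcal R_{m_k}$, started at $z_{k-1}$, and let $p_k$ be the last velocity. Lemma 3 with $N=0$ gives
$$
\|z_k-u_k\|^2\le\eta_kX_k. \tag{5}
$$
Define the energy
$$
U_k=\mathbf E\Big[e(u_k)+\frac{X_k}{2\phi_k}\|p_k\|^2\Big].
$$
Lemma 2 with $v=w^*$, together with Lemma 1, yields $U_0\le 1/(2X_0)+2X_0/m_0$.

For $k\ge1$, write $\mathcal R_{m_k}=(1-\phi_k)\mathcal R_{m_{k-1}}+\phi_kN_k$, where $N_k$ is the mean of the new losses. Let $\Delta=u_k-u_{k-1}$. By (3),
$$
\mathcal R_{m_{k-1}}(u_k)-\mathcal R_{m_{k-1}}(u_{k-1})\ge\langle p_{k-1},\Delta\rangle ,
$$
and by completing the square,
$$
2X_k(1-\phi_k)\langle p_{k-1},\Delta\rangle+\|\Delta\|^2\ge-X_k^2\|p_{k-1}\|^2 .
$$
Insert both inequalities into Lemma 2 with $v=u_{k-1}$, use (5), and divide by $2\phi_kX_k$:
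$$
N_k(u_k)+\frac{X_k}{2\phi_k}\|p_k\|^2\le N_k(u_{k-1})+\frac{X_k}{2\phi_k}\|p_{k-1}\|^2+\frac{\eta_{k-1}X_{k-1}}{2\phi_kX_k}.
$$
Neither $u_{k-1}$ nor $z_{k-1}$ depends on the new examples. Hence $\mathbf EN_k(u_{k-1})=\mathbf E\mathcal R(u_{k-1})$, and Lemma 1 gives $\mathbf EN_k(u_k)\ge\mathbf E\mathcal R(u_k)-2X_k/m_k$. Since $X_k/\phi_k\le X_{k-1}/\phi_{k-1}$,
$$
U_k\le U_{k-1}+\frac{2X_k}{m_k}+\frac{\eta_{k-1}X_{k-1}}{2\phi_kX_k}.
$$
Finally, (5) gives $\mathbf E\,e(z_K)\le U_K+\eta_K\sqrt{s_K}$. ∎

### 4.3 Analysis

**Corollary 5.** *The Reserve schedule satisfies*
$$
\mathbf E\,e(w_T)\le\frac1{\eta T}+\frac{4\eta T}n+(16K^2+641)\,\eta .
$$
*For $T=\lceil n\log^2n\rceil$ and $\eta=\sqrt n/T$, this is $O(1/\sqrt n)$.*

*Proof.* The increments sum to at most $n/4+K$, so $m_0\ge n/2$. Successive increments differ by a factor of at most 2, so $\phi_{k-1}\le4\phi_k$ for $k\ge2$. We also have
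$$
\phi_1\ge\frac1{16},\qquad\phi_k\ge\frac1{8K},\qquad\frac T{80}\le s_1\le\frac T{20},\qquad s_0\ge\frac{14T}{15}.
$$
Thus $s_k/\phi_k$ is non-increasing and Theorem 4 applies. In its second sum, the term $k=1$ is at most $640\eta$, and each other term is at most $16K\eta$. Lastly, $s_K=1$. ∎

**Corollary 6.** *The Halving schedule makes fewer than $2n$ steps and satisfies $\mathbf E\,e(w_T)\le40/\sqrt n$.*

*Proof.* Here $X_k=8^{-k}\sqrt n$ and $1/\phi_k=2^{k+1}-1$, so Theorem 4 applies. After multiplication by $\sqrt n$, its four terms are at most $1/2$, $32/7$, $32$ and $\sqrt2$. ∎

Other values of $n$ can be rounded down to a power of two. The order of the step count is optimal, because accuracy $\epsilon$ requires $\Omega(\epsilon^{-2})$ subgradient queries even when all losses coincide (Nemirovski & Yudin, 1983).

The Linear schedule also improves on (1).

**Theorem 7.** *Let $T\le n^2$ be a multiple of 4. Under the Linear schedule, the tail average $\bar w=\frac2T\sum_{t=T/2+1}^Tw_{t-1}$ satisfies*
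$$
\mathbf E\,e(\bar w)=O\Big(\frac1{\eta T}+\frac{\eta T}n+\eta T^{1/4}\Big).
$$
*For $T\asymp n^{4/3}$ and $\eta=\sqrt n/T$, this is $O(1/\sqrt n)$.*

The proof, in Appendix A.1, uses a shadow that receives the data $s$ steps late. Lemma 3 then shows that the *predictable part* of the iterate, its conditional mean given the data available $s$ steps earlier, overfits by $O(\eta T/s)$ on average. The remainder is uncorrelated at lags beyond $s$, so averaging reduces it to about $\eta s/\sqrt T$. The two terms balance at $s=T^{3/4}$.

### 4.4 Optimality

Both lower bounds come from one family of instances. Put
$$
b=\frac14\min\Big\{1,\frac1{\eta\sqrt T}\Big\},\qquad\text{so that}\qquad \eta b^2=\frac1{16}\min\Big\{\eta,\frac1{\eta T}\Big\}.
$$
The total weight received up to step $t$ by examples that arrived after step $\tau$ is
$$
A(\tau,t)=\sum_{r=\tau+1}^t\Big(1-\frac{M(\tau)}{M(r)}\Big).
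$$

**Lemma 8.** *Let $I_j=(\tau_j,\tau_j+s_j]$ be disjoint integer intervals in $\{1,\dots,T\}$, called windows. Let the slopes $\gamma_j>0$ satisfy $\sum_j\gamma_j^2\le1/4$, and define*
$$
\Gamma(t)=\sum_{j:\ \tau_j+s_j\le t}\gamma_j\big[b\sqrt{s_j}-\gamma_jA(\tau_j,t)\big]_+ .
$$
*Then, for every $M$, $\eta$ and $q$,*
$$
\mathrm{Err}\ge\frac\eta2\sum_tq_t\Gamma(t)-2\eta\sum_j\gamma_j^2 .
$$

During window $j$, the instance moves the iterate a distance $\eta b\sqrt{s_j}$ in directions that no earlier example penalizes. Later examples penalize these directions with slope $\gamma_j$. A larger slope does more harm, but it also lets the new data repair the damage sooner.

**Theorem 9.** *Consider the Linear schedule.*

*(i) Fix $a\in(0,1)$, and let $T\le n^2$ be sufficiently large in terms of $a$. If $q$ puts mass at least $1/3$ on $\{t\ge aT\}$, then $\mathrm{Err}\ge a\eta b^2T^{1/4}/1536$.*

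*(ii) For each $C\ge1$ there is $c>0$ such that, for large $n$ and all $\eta$ and $q$, the bound $\mathrm{Err}\le C/\sqrt n$ implies $T\ge cn^{4/3}$.*

In particular, take $T=2n$ and $\eta=1/\sqrt T$. The worst-case excess risk of the tail average is then $\Theta(n^{-1/4})$ under the Linear schedule. The last iterate of Reserve achieves $O(n^{-1/2}\log^2n)$ with the same data, step size and number of steps.

**Theorem 10.** *For each $C\ge1$ there is $c>0$ with the following property for large $n$. If $\mathrm{Err}\le C/\sqrt n$ for some schedule, constant step size and weights $q$, then $T\ge cn\log^2n$.*

To see where the two logarithms come from, consider the last iterate. Each of about $\log n$ time scales before the end needs its own fresh examples. The sample can grow by only a constant factor over these scales, so most of them get a fresh fraction $O(1/\log n)$. Each such scale costs $\Omega(\eta\log n)$. An entropy argument extends this to arbitrary weights. Appendix A.2 contains the proofs of Lemma 8 and of both theorems.

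## 5. Conclusion

A sample schedule can act as a regularizer. With the update rule and the data unchanged, it lowers the number of full-batch steps needed for statistical accuracy from $n^2$ to $n\log^2n$, or to $2n$ with decreasing step sizes. Linear growth achieves only part of this gain.

Our upper bounds hold in every dimension. Our lower bounds use dimension exponential in $n$ and concern schedules fixed in advance. We have not determined the rates in moderate dimension or for data-dependent schedules.

## References

- Amir, I., Carmon, Y., Koren, T., Livni, R. (2021). Never go full batch (in stochastic convex optimization). arXiv:2107.00469.
- Amir, I., Koren, T., Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Bassily, R., Feldman, V., Guzmán, C., Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
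- Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Burla, T., Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Byrd, R., Chin, G., Nocedal, J., Wu, Y. (2012). Sample size selection in optimization methods for machine learning. *Math. Programming*.
- Daneshmand, H., Lucchi, A., Hofmann, T. (2016). Starting small – learning with adaptive sample sizes. *ICML*.
- Feldman, V., Koren, T., Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. *STOC*.
- Friedlander, M., Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*
- Güler, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*
- Jain, P., Nagaraj, D., Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.
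- Koren, T., Livni, R., Mansour, Y., Sherman, U. (2022). Benign underfitting of stochastic gradient descent. arXiv:2202.13361.
- Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.
- Mokhtari, A., Ribeiro, A. (2017). First-order adaptive sample size methods to reduce complexity of empirical risk minimization. arXiv:1709.00599.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Schliserman, M., Sherman, U., Koren, T. (2024). The dimension strikes back with gradients. arXiv:2401.12058.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR*.
- Vansover-Hager, S., Koren, T., Livni, R. (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

## A. Appendix

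### A.1 Proofs

**Proof of Lemma 1.** Run the sequence a second time with $x_i$ replaced. Let $\Delta$ and $\Delta^+$ be the differences between the two runs before and after step $r$. The two objectives differ by a $2c_{r,i}$-Lipschitz function. Apply (3) to each run at the other run's new point and add:
$$
\langle\Delta^+-\Delta,\Delta^+\rangle\le2\eta c_{r,i}\|\Delta^+\|.
$$
Thus $\|\Delta^+\|\le\|\Delta\|+2\eta c_{r,i}$, which proves the first claim. If the replacement is an independent copy, the second output $\tilde u$ satisfies $\mathbf Ef_i(\tilde u)=\mathbf E\mathcal R(u)$. The second claim follows because $f_i$ is 1-Lipschitz. ∎

**Proof of Lemma 2.** Denote the points by $u_r$ and the velocities by $p_r$. Adding (3) for two consecutive steps gives $\langle p_r-p_{r+1},p_{r+1}\rangle\ge0$, so $\|p_r\|$ is non-increasing. Again by (3), $H(u_r)-H(u_{r+1})\ge\eta\|p_{r+1}\|^2$. Hence $H(u_r)\ge H(u_s)+(s-r)\eta\|p_s\|^2$. Summing (4) over $r=1,\dots,s$ yields
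$$
2\eta s[H(u_s)-H(v)]+\eta^2\big(s(s-1)+s\big)\|p_s\|^2\le\|z-v\|^2-\|u_s-v\|^2 .\qquad∎
$$

**Proof of Theorem 7.** Since $e\le2$, the claim is trivial for $T<256$. Otherwise let $s=\lceil T^{3/4}\rceil$, so that $s\le T/4$ and $ns/T\ge2$. Write $\epsilon_0=1/(\eta T)+\eta T/n$.

Define $\sigma_t=t$ for $t\le T/4$, and $\sigma_t=\max\{T/4,\,t-s\}$ for $t>T/4$. Put
$$
m_t=M(\sigma_t),\qquad H_t=\frac1{M(t)}\sum_{i\le m_t}f_i,\qquad N_t=\mathcal R_{M(t)}-H_t,\qquad\phi_t=1-\frac{m_t}{M(t)} .
$$
For $t>T/4$ we have
$$
m_t\ge\frac n4,\qquad M(t)-m_t\le\frac{2ns}T,\qquad\phi_t\le\frac{8s}T,\qquad1-\phi_t\ge\frac14 .
$$
For $t>T/2$ we also have $\sigma_t=t-s$ and $\phi_t\ge s/(2T)$.

*Step 1: the delayed shadow.* Let $u_0=0$, and let $u_t$ be the proximal step on $H_t$ from $u_{t-1}$. It depends only on the first $m_t$ examples, so $\mathbf EN_t(u_t)=\phi_t\mathbf E\mathcal R(u_t)$. Since $N_t=0$ for $t\le T/4$, summing Lemma 3 over all steps gives
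$$
\sum_{t>T/4}\big[\mathbf EN_t(w_{t-1})-\phi_t\mathbf E\mathcal R(u_t)\big]\le\frac{\eta T}2. \tag{6}
$$
By (4), $\sum_{t>T/4}[H_t(u_t)-H_t(w^*)]\le2/\eta$. The weights $a_i$ of Lemma 1 sum to at most $\eta T$, so for $t>T/4$,
$$
\mathbf E[H_t(u_t)-H_t(w^*)]\ge(1-\phi_t)\,\mathbf E\,e(u_t)-\frac{8\eta T}n .
$$
Therefore
$$
\sum_{t>T/4}\mathbf E\,e(u_t)\le32\,T\epsilon_0. \tag{7}
$$

*Step 2: the unpredictable part.* Let $\mathcal F_m$ be generated by $x_1,\dots,x_m$. For $t>T/4$, set
$$
y_t=\mathbf E[w_{t-1}\mid\mathcal F_{m_t}]\in\mathcal W,\qquad\zeta_t=w_{t-1}-y_t .
$$
Start a second shadow at the $\mathcal F_{m_t}$-measurable point $w_{\sigma_t}$. Run it on $\mathcal R_{M(r)}$ for $\sigma_t<r<t$, and call the result $v$. Lemma 3 gives $\|w_{t-1}-v\|\le\eta\sqrt s$.

Given $\mathcal F_{m_t}$, the point $v$ depends on at most $2ns/T$ independent examples. By Lemma 1, each of them can move it by at most $8\eta s/n$. The Efron–Stein inequality therefore bounds its conditional variance by $64\eta^2s^3/(nT)$. Since $y_t$ is at least as close to $w_{t-1}$ in mean square as $\mathbf E[v\mid\mathcal F_{m_t}]$ is,
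$$
\big(\mathbf E\|\zeta_t\|^2\big)^{1/2}\le\rho:=\eta\sqrt s+\frac{8\eta s^{3/2}}{\sqrt{nT}} .
$$

*Step 3: the predictable part.* By convexity,
$$
N_t(w_{t-1})\ge N_t(y_t)+\langle G_t,\zeta_t\rangle,\qquad G_t=\frac1{M(t)}\sum_{m_t<i\le M(t)}\nabla f_i(y_t).
$$
Given $\mathcal F_{m_t}$, the summands of $G_t$ are independent. Its conditional variance is thus at most $(M(t)-m_t)/M(t)^2\le32s/(nT)$. Its conditional mean is uncorrelated with $\zeta_t$. By Cauchy–Schwarz,
$$
\mathbf EN_t(w_{t-1})\ge\phi_t\mathbf E\mathcal R(y_t)-6\rho\sqrt{s/(nT)} .
$$
Combining this with (6) and (7) gives
$$
\sum_{t>T/4}\phi_t\,\mathbf E\,e(y_t)\le256\,s\epsilon_0+\frac{\eta T}2+6\rho\sqrt{sT/n}.
$$
All terms on the left are non-negative, so we may keep only those with $t>T/2$. For $\bar y=\frac2T\sum_{t>T/2}y_t$, convexity then yields
$$
\mathbf E\,e(\bar y)\le1024\,\epsilon_0+\frac{2\eta T}s+24\rho\sqrt{\frac T{ns}} .
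$$

*Step 4: averaging.* If $t>T/2$ and $t'\ge t+s$, then $\zeta_t$ is $\mathcal F_{m_{t'}}$-measurable, and so $\mathbf E\langle\zeta_t,\zeta_{t'}\rangle=0$. It follows that $\mathbf E\|\bar w-\bar y\|^2\le4s\rho^2/T$. Since $e$ is 1-Lipschitz,
$$
\mathbf E\,e(\bar w)=O\Big(\epsilon_0+\frac{\eta T}s+\frac{\eta s}{\sqrt T}+\eta\sqrt{\frac Tn}+\frac{\eta s}n+\frac{\eta s^2}{T\sqrt n}\Big).
$$
The second and third terms are $O(\eta T^{1/4})$. The last three are $O(\eta+\eta T/n)$. ∎

### A.2 Optimality of the Schedules

**Proof of Lemma 8.** Let $x$ be uniform on $\{0,1\}^D$. Let $\mathcal W$ be the unit ball of pairs $w=(c,v)\in\mathbb R^T\times\mathbb R^{T\times D}$. Let $P_{j,x}$ keep the entries $v_{r,k}$ with $r\in I_j$ and $x(k)=1$. Define
$$
f_x(w)=\max_{r,k}\Big[\frac\delta r-b(c_r+v_{r,k})\Big]_++\sum_j\gamma_j\big[\|P_{j,x}v\|-2\eta\gamma_j\big]_+-\delta\sum_{r,k}x(k)v_{r,k}.
$$
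Here $\delta>0$ is small enough that
$$
\delta<\eta b^2,\qquad\delta\sqrt{TD}\le\frac18,\qquad\eta\delta T\sqrt{TD}<\min\Big\{\frac14,\ \min_j2\eta\gamma_j\Big\}.
$$
The loss is convex, with Lipschitz constant at most $\sqrt2\,b+\frac12+\frac18<1$. For each bracket we select the zero subgradient where it vanishes. Ties in the maximum are broken lexicographically.

Work on the event that some $k$ has $x_i(k)=0$ for all $i\le n$. Its probability is $1-(1-2^{-n})^D$. Let $k_r$ be the first index at which $x_1,\dots,x_{M(r-1)}$ all vanish.

*The trajectory.* We claim that no projection occurs, and that after $t$ steps:

- (a) $c_r=\eta b$ for $r\le t$, and $c_r=0$ for $r>t$;
- (b) $0\le v_{r,k}\le\eta b\,\mathbf 1\{r\le t,\ k=k_r\}+\eta\delta t$;
- (c) for $r>t$, we have $v_{r,k}=0$ exactly when $x_i(k)=0$ for all $i\le M(t)$.

This holds at $t=0$. Assume it at $t$, and consider the three terms of the loss in step $t+1$.

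In the first term, the pieces with $r\le t$ are negative. The maximum is $\delta/(t+1)$, and the selected piece is $(t+1,k_{t+1})$. This adds $\eta b$ to $c_{t+1}$ and to $v_{t+1,k_{t+1}}$.

In the second term, an active summand has partial derivatives between $0$ and $\gamma_jv_{r,k}/\|P_{j,x}v\|\le v_{r,k}/(2\eta)$. It therefore removes at most half of any entry.

The third term adds at most $\eta\delta$ to $v_{r,k}$. The amount is positive exactly when $x_i(k)=1$ for some $i\le M(t+1)$.

So (a)–(c) hold for the new point before projection. By (a) and (b), its norm is at most $\eta b\sqrt{2T}+\frac14<1$. This proves the claim.

*The repair.* If $i\le M(\tau_j)$, then $x_i(k_r)=0$ for all $r\in I_j$. By (b), $\|P_{j,x_i}v\|<2\eta\gamma_j$ at all times, so these examples never activate summand $j$. Up to step $t\ge\tau_j$, the second term therefore moves the rows in $I_j$ by a total distance of at most $\eta\gamma_jA(\tau_j,t)$.

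The linear functional $\psi_j(w)=s_j^{-1/2}\sum_{r\in I_j}v_{r,k_r}$ has norm one and is non-negative on all iterates. The third term of the loss can only increase it. Hence, for $t\ge\tau_j+s_j$,
$$
\psi_j(w_t)\ge\eta\big[b\sqrt{s_j}-\gamma_jA(\tau_j,t)\big]_+ .
$$

*The risk.* For an independent $x$, Cauchy–Schwarz gives
$$
\mathbf E_x\|P_{j,x}v\|\ge s_j^{-1/2}\,\mathbf E_x\sum_{r\in I_j}x(k_r)v_{r,k_r}=\frac{\psi_j(w)}2 .
$$
Also $\mathcal R(w^*)\le\mathcal R(0)=\delta$. By linearity of $\psi_j$,
$$
e(\hat w)\ge\frac\eta2\sum_tq_t\Gamma(t)-2\eta\sum_j\gamma_j^2-\delta\sqrt{TD}-\delta .
$$
Outside our event, $e(\hat w)\ge0$. Let $\delta\to0$ and then $D\to\infty$. ∎

The next lemma records what one-dimensional problems already force.

**Lemma 11.** *Suppose $\mathrm{Err}\le\epsilon\le1/8$, and let $\tau=\max\{t\ge0:M(t)\le1/(128\epsilon^2)\}$. Then $\eta\le4\epsilon$, and $q$ puts mass at least $1/3$ on $\{t>\tau+1/(96\eta\epsilon)\}$. In particular,*
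$$
T\ge\frac1{384\epsilon^2},\qquad\eta b^2\ge\frac1{1536\,\epsilon T}. \tag{8}
$$

*Proof.* Take $\mathcal W=[-1,1]$ and $h=\min\{\eta,1\}$. For the loss $|w-\theta|$ with $0<\theta<h$, the iterates alternate between $h$ and a non-positive value, and they do not depend on $\theta$. One of the choices $\theta=h/4$ and $\theta=3h/4$ therefore gives error at least $h/4$. Hence $\eta\le4\epsilon$.

Next take $f_x(w)=-xw$, where $x\in\{\pm1\}$ has mean $\pm\mu$ and $\mu=4\epsilon$. Let $D_t=\mathbf E_+w_t-\mathbf E_-w_t$. The excess risk is $\mu(1\mp w)$, so $\sum_tq_tD_t\ge3/2$.

The Kullback–Leibler divergence per example is $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$. For $t\le\tau$, at most $1/(8\mu^2)$ examples have been used, and Pinsker's inequality gives $D_t\le1$. For $t>\tau$, the expected length of a step is at most $\eta\sqrt{\mu^2+1/M(t)}\le3\eta\mu$ under either law. Thus $D_t\le1+24\eta\epsilon(t-\tau)$.

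It follows that $D_t\le5/4$ for $t\le\tau+1/(96\eta\epsilon)$. Since $D_t\le2$ always, the later times carry mass at least $1/3$. In particular $T\ge1/(96\eta\epsilon)$, which together with $\eta\le4\epsilon$ gives (8). ∎

**Proof of Theorem 9.** (i) Let $s=\lceil T^{3/4}\rceil$, with $T$ large enough that $4s\le aT$. Use the windows $((j-1)s,js]$ for $j\le T/s$, all with slope $\gamma=abT^{-1/8}/96$. Then $\sum_j\gamma_j^2\le(ab/96)^2$.

For $t\ge aT$, the last completed window has $\tau_j>t-2s\ge aT/2$. Since $ns/T\ge1$,
$$
A(\tau_j,t)\le2s\cdot\frac{2ns/T+1}{an/2}\le\frac{12s^2}{aT}\le\frac{48\sqrt T}a .
$$
So $\gamma A(\tau_j,t)\le bT^{3/8}/2$, and $\Gamma(t)\ge ab^2T^{1/4}/192$. Lemma 8 gives
$$
\mathrm{Err}\ge a\eta b^2\Big(\frac{T^{1/4}}{1152}-\frac a{4608}\Big)\ge\frac{a\eta b^2T^{1/4}}{1536}.
$$

(ii) We may assume $T\le n^2$. Apply Lemma 11 with $\epsilon=C/\sqrt n$. For large $n$, every $t>\tau$ satisfies $t\ge aT$ with $a=1/(256C^2)$, and $T$ is large by (8). Part (i) and (8) give $\epsilon^2\ge aT^{-3/4}/1536^2$, which is the claim. ∎

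**Proof of Theorem 10.** We may assume $T\le n\log^2n$. Let $\epsilon=C/\sqrt n$, and take $\tau$ from Lemma 11. Over the times $t>\tau$, the function $\log M(t)$ increases by at most $\Lambda=\log(128C^2)\ge1$.

Let $J$ be the largest integer with $2^{J+1}\le1/(384\epsilon^2)$, and let $L$ be the largest power of two not exceeding $J/10$. Then $2^J\asymp n$ and $L\asymp\log n$, with constants depending on $C$. By Lemma 11, $q$ gives mass at least $1/3$ to $\{t>\tau+2^{J+1}\}$. Let $q'$ be $q$ conditioned on this set, so that $q\ge q'/3$.

*Step 1: a range of scales.* For $\alpha=0,\dots,L$, call the intervals $(k2^{J-\alpha},(k+1)2^{J-\alpha}]$ the *cells of level $\alpha$*. Let $Q$ be the number of cells of level $L$ that meet $\{1,\dots,T\}$. Then $Q=O(2^L\log^2n)$, so for large $n$ we have $Q\le n^{1/8}$ and $\log Q\le L$.

For $0\le i\le\log_2L$, let $h_i\in[0,L]$ be the Shannon entropy of $q'$ on the cells of level $L(1-2^{-i})$. Some $i<\log_2L$ satisfies
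$$
2h_i-h_{i+1}\ge2i-6. \tag{9}
$$
Otherwise $g_i=h_i-2i+4$ would satisfy $g_0\ge4$ and $g_{i+1}>2g_i$ throughout. This would give $4L\le g_{\log_2L}\le L+4$, which is false.

Fix such an $i$. Let $\alpha=L(1-2^{-i})$, $\beta=L(1-2^{-i-1})$ and $\ell=\beta-\alpha=2^{-i-1}L$.

*Step 2: separated targets.* In each level-$\alpha$ cell of positive $q'$-mass, choose a level-$\beta$ subcell $B$ of largest mass. Write $\pi_B$ for its mass and $\bar\pi_B$ for the mass of the level-$\alpha$ cell. Put $Z_0=\sum_B\sqrt{\pi_B}$. Jensen's inequality and the maximality of $\pi_B$ give
$$
\log Z_0\ge\sum_B\bar\pi_B\log\frac{\sqrt{\pi_B}}{\bar\pi_B}\ge h_i-\frac{h_{i+1}}2 .
$$
Discard every $B$ with $\sqrt{\pi_B}<Z_0/(2Q)$. Of the rest, keep either those in even-numbered or those in odd-numbered level-$\alpha$ cells, whichever contribute more to $Z_0$. From now on $B$ ranges over the kept cells. Their sum $Z=\sum_B\sqrt{\pi_B}$ lies in $[Z_0/4,Z_0]$. By (9),
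$$
\ell^2Z^2\ge\frac{L^2\,4^{-i-1}\exp(2i-6)}{16}\ge\frac{\exp(-6)}{64}L^2. \tag{10}
$$

Write $B=(t_B,t_B+2^{J-\beta}]$. The *zones* $(t_B-2^{J-\alpha},\,t_B+2^{J-\beta}]$ are disjoint by the parity choice, and their left endpoints exceed $\tau$. Put $d_r=\log(M(r)/M(r-1))$, and let $\Lambda_B$ be the sum of $d_r$ over the $r\le T$ in the zone of $B$. Then $\sum_B\Lambda_B\le\Lambda$.

*Step 3: windows and slopes.* For each $B$, and each of the $\ell$ integers $j$ with $J-\beta\le j<J-\alpha$, use the window and slope
$$
I_{B,j}=(t_B-2^{j+1},\,t_B-2^j],\qquad\gamma_{B,j}=b\lambda_B2^{-j/2},\qquad\text{where}\quad\lambda_B=\frac{\ell Z}{12\Lambda\sqrt{\pi_B}}\le LQ .
$$
These windows are disjoint. For large $n$,
$$
\sum_{B,j}\gamma_{B,j}^2\le b^2L^2Q^3\,2^{1+L-J}\le b^2 ,
$$
so Lemma 8 applies.

Fix $t\in B$ with $t\le T$. The inequality $1-1/z\le\log z$ gives
$$
A(t_B-2^{j+1},t)\le\sum_{t_B-2^{j+1}<r\le t}(t-r+1)\,d_r .
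$$
Every term here has $t-r+1\le3\cdot2^j$. Summing a geometric series in $j$ for each $r$, we obtain $\sum_j2^{-j}A(t_B-2^{j+1},t)\le6\Lambda_B$. Hence
$$
\Gamma(t)\ge b^2\big(\ell\lambda_B-6\lambda_B^2\Lambda_B\big).
$$
Since $\Gamma\ge0$ and $q\ge q'/3$,
$$
\sum_tq_t\Gamma(t)\ge\frac{b^2}3\sum_B\pi_B\big(\ell\lambda_B-6\lambda_B^2\Lambda_B\big)\ge\frac{b^2}3\Big(\frac{\ell^2Z^2}{12\Lambda}-\frac{\ell^2Z^2}{24\Lambda}\Big)=\frac{b^2\ell^2Z^2}{72\Lambda}.
$$

By Lemma 8 and (10), for large $n$,
$$
\epsilon\ge\eta b^2\Big(\frac{\ell^2Z^2}{144\Lambda}-2\Big)\ge c_1\eta b^2L^2 ,
$$
where $c_1>0$ depends only on $C$. With (8), this gives $T\ge c_1L^2/(1536\epsilon^2)\ge cn\log^2n$. ∎
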